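# Which Poles Are Found by the Ho-Kalman Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample bounds for the poles computed by the Ho-Kalman algorithm require the estimation noise to lie below the smallest Hankel singular value. We determine what can be learned about individual poles on both sides of this threshold. Consider a generic stable system of large order $n$, with $m$ outputs, $p$ inputs and limiting pole distribution $\mu$, observed for $T=e^{2\tau n}$ steps. For all but $o(n)$ poles $\lambda$, the best achievable error is $e^{-n\psi(\lambda)+o(n)}$, where $\psi$ solves an obstacle problem in the unit disk: $\psi\ge0$, $\psi=\tau$ on the unit circle, and $\Delta\psi=2\pi\kappa\mu$ where $\psi>0$. Without process noise, $\kappa=1/m+1/p$, and the Ho-Kalman algorithm with a universal singular value threshold attains this error. With process noise the problem becomes easier: $\kappa=1/m+1/(m+p)$, attained by adding output covariances to the Hankel matrix. The lower bound covers all estimators and adaptive inputs, even when every parameter is known in advance to inverse polynomial accuracy.

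## 1. Introduction

The poles of the linear time-invariant (LTI) system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k \tag{1}$$

determine its time constants and resonances, and they are often the purpose of an identification experiment. Here $x_k\in\mathbb R^n$ is the state, $u_k\in\mathbb R^p$ the input and $y_k\in\mathbb R^m$ the output, while $w_k$ and $v_k$ are process and measurement noise.

A standard procedure estimates the Markov parameters by least squares and then applies the Ho-Kalman algorithm [1]. Oymak and Ozay [2] and Zheng and Li [3] bounded the error of the resulting realization. Their guarantees take effect once the noise is below the smallest nonzero singular value $\sigma_n(H)$ of the Hankel matrix. With fewer samples one can still learn a low-order approximation of the transfer function [4], but this gives no bound on pole locations. Specially constructed systems are known to need exponentially many samples [5].

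For the poles themselves, Sun and Wang [6] proved a bound of order $T^{-1/2n}$ in Hausdorff distance. From the decay of $\sigma_n(H)$ for real poles, they argued that the sample size must be super-polynomial in $\max\{n/m,n/p\}$. That argument rests on an upper bound for one algorithm. Sun, Li and Mo [7] obtained a Cramér–Rao bound for real poles that is super-polynomial in the smaller ratio $n/(mp)$. For scalar systems, Mårtensson and Hjalmarsson [8] computed pole variances as $T\to\infty$ and studied their growth with the model order.

These results do not say what happens when $T$ is far below $\sigma_n(H)^{-2}$. Experiments with pole recovery show that some poles are then found accurately while others are lost (see, for example, [9]). We ask which poles are found, how accurately, and whether another method could find more.

The closest precedent is Kuijlaars' description of the eigenvalues found by the Lanczos method [10], based on Rakhmanov's constrained equilibrium problem [11]. It was extended to rational Krylov methods in [12], and constrained energy problems for extremal rational functions appear in [13]. We take the idea of a constrained energy problem from these works. Their eigenvalue results concern noiseless Hermitian problems, where orthogonality and interlacing are available. Neither is available for (1). Baratchart, Stahl and Yattselev [14] locate the poles of near-optimal rational approximants using near-optimality alone. Our upper bound shares that viewpoint. They treat a fixed scalar function with a polar singular set, whereas we treat matrix functions with a growing number of poles.

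We prove the following.

- **The poles that are found.** One obstacle problem gives the region in which the Ho-Kalman algorithm finds poles and the error exponent there (Theorem 2). It also gives the decay of the Hankel singular values (Theorem 1). The poles may be real or complex.
- **Optimality.** No estimator has a better exponent at any pole, even with adaptive inputs (Theorem 3).
- **The dimension ratio.** The governing ratio is $n/m+n/p$ without process noise and $n/m+n/(m+p)$ with it. In the second case, an algorithm that also uses output covariances is optimal.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 solves the obstacle problem in examples. The Appendix contains the proofs.

**Notations.** $\mathbb D$ is the open unit disk and $\phi_a(z)=(z-a)/(1-\bar az)$. The Green function of $\mathbb D$ is $g(z,a)=-\log|\phi_a(z)|$. A measure $\nu$ has mass $|\nu|$, potential $U^\nu(z)=\int g(z,a)\,d\nu(a)$ and energy $\mathcal E(\nu)=\int U^\nu d\nu$. The norms $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are spectral and Frobenius, and $d_{\rm H}$ is the Hausdorff distance between spectra. Limits are taken as $n\to\infty$. "With high probability" means with probability $1-o(1)$.

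## 2. Problem Setup

**Assumption 1.** The numbers $m$, $p$ and $\sigma_v>0$ are fixed, and $x_0=0$. The vectors $v_k\sim\mathcal N(0,\sigma_v^2\mathbf I)$ and $w_k\sim\mathcal N(0,W)$ are all independent. One trajectory of length $T=\lceil e^{2\tau n}\rceil$ is observed, where $\tau>0$ is fixed.

We write $A$ in real modal form. It has a $1\times1$ block for each real pole and a block $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$ for each pair $a\pm \mathrm ib$. There are two settings.

- **Without process noise.** Here $W=0$, and the parameter vector $\theta$ lists the free entries of $A$, $B$ and $C$.
- **With process noise.** Here $\theta$ also lists the entries of the symmetric matrix $P$ defined by $W=P-APA^\top$.

**Assumption 2.** Fix $\rho<1$, $M\ge1$ and a probability measure $\mu$. The vector $\theta$ is uniformly distributed on a cube $\mathcal X_n$ whose side $\ell_n\ge n^{-M}$ tends to zero. Every $\theta\in\mathcal X_n$ has entries bounded by $n^M$ and gives $W\succeq0$. Its poles $\lambda_1,\dots,\lambda_n$ satisfy:

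1. $n^{-M}\le|\lambda_i|\le\rho$, and $|\lambda_i-\lambda_j|\ge n^{-M}$ for $i\neq j$;
2. every disk of radius $r\ge1/n$ contains at most $Mnr^{1/M}$ poles;
3. $\frac1n\sum_j\delta_{\lambda_j}\to\mu$ weakly.

**Remark 1.** Since $M$ can be large, the assumption describes an arbitrary nominal system with reasonably spaced poles, perturbed by an inverse polynomial amount. This is what we mean by *generic*. When $W\succ0$, a change of state basis gives the isotropic noise used in [6]. Conversely, a system with isotropic noise is covered if its poles are spaced as above and its entries and eigenvector condition number are polynomially bounded.

### 2.1. Least-squares procedure

The algorithm uses i.i.d. inputs $u_k\sim\mathcal N(0,\sigma_u^2\mathbf I)$, independent of the noise, with $\sigma_u>0$ fixed. Let $K=\lceil\log^2T\rceil$, and let $\bar u_k$ stack $u_{k-1},\dots,u_{k-K}$. Define

$$\widehat G=[\widehat G_0\ \cdots\ \widehat G_{K-1}]=\arg\min_X\sum_{k=K}^{T-1}\|y_k-X\bar u_k\|^2 .$$

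From the residuals $\hat e_k=y_k-\widehat G\bar u_k$, form $\widehat R_l=\frac1T\sum_{k=K}^{T-l-2}\hat e_{k+l+1}\hat e_k^\top$ for $0\le l<K$.

There are two versions of the algorithm. Each estimates a sequence $Z_l=CA^lB_{\rm e}$, where the effective input matrix $B_{\rm e}$ has $q$ columns.

- **Plain version:** $\widehat Z_l=\widehat G_l$, with $B_{\rm e}=B$ and $q=p$. It applies in both settings.
- **Augmented version:** $\widehat Z_l=[\widehat G_l\ \ \widehat R_l]$, with $B_{\rm e}=[B\ \ APC^\top]$ and $q=m+p$. It applies in the setting with process noise, and uses covariances as in stochastic realization [15].

Let $H=(Z_{i+j})_{i,j\ge0}$ be the corresponding Hankel matrix, and put

$$\kappa=\frac1m+\frac1q .$$

### 2.2. Ho-Kalman algorithm

We use the zero-padded form of the algorithm [16].

**Step 1.** Set $\widehat Z_l=0$ for $l\ge K$. Form $\widehat H^-=(\widehat Z_{i+j})_{0\le i,j<K}$ and $\widehat H^+=(\widehat Z_{i+j+1})_{0\le i,j<K}$.

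**Step 2.** Let $\hat n$ be the number of singular values of $\widehat H^-$ above $\varepsilon_T=T^{-1/2}e^{\sqrt{\log T}}$. Let $\mathcal U\Sigma\mathcal V^\top$ be its singular value decomposition truncated to rank $\hat n$.

**Step 3.** Return $\widehat A=\Sigma^{-1/2}\mathcal U^\top\widehat H^+\mathcal V\Sigma^{-1/2}$, the first block row $\widehat C$ of $\mathcal U\Sigma^{1/2}$, and the first block column $\widehat B_{\rm e}$ of $\Sigma^{1/2}\mathcal V^\top$.

The algorithm does not need to know $n$, $\mu$, $\rho$ or the noise levels.

## 3. Finite Sample Analysis of System Poles

### 3.1. The obstacle problem

**Definition 1.** Put $F=\tau/\kappa$, and let $\nu$ be the unique maximizer in

$$J(F)=\max_{0\le\nu\le\mu}\ \big\{2F|\nu|-\mathcal E(\nu)\big\}. \tag{2}$$

The *resolution function* is $\psi=\tau-\kappa U^\nu$. The set $\{\psi=0\}$ is the *core*.

By Lemma 1 in the Appendix, $\psi$ is the unique continuous function on $\overline{\mathbb D}$ such that

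$$\psi\ge0,\qquad \psi|_{\partial\mathbb D}=\tau,\qquad 0\le\Delta\psi\le2\pi\kappa\mu,\qquad \Delta\psi=2\pi\kappa\mu\ \text{ on }\{\psi>0\}. \tag{3}$$

Let $U_{\max}=\max_{\overline{\mathbb D}}U^\mu$. Then $\nu=\mu$ exactly when $\tau\ge\kappa U_{\max}$.

For generic systems, our first result replaces the upper bound on $\sigma_n(H)$ in [6, 7] by exact exponents.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon_n=e^{-n\tau+o(n)}$. With high probability,*

$$\#\{j:\sigma_j(H)\ge\varepsilon_n\}=n|\nu|+o(n),\qquad \sigma_n(H)=e^{-\kappa nU_{\max}+o(n)} .$$

Thus analyses that require $T\gtrsim\sigma_n(H)^{-2}$ give no information for $\tau<\kappa U_{\max}$.

### 3.2. The poles that are found

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $0<\gamma<\tau/3$. Call $\lambda_i$ **found** if $\widehat A$ has exactly one eigenvalue within distance $e^{-n(\psi(\lambda_i)-\gamma)}$ of it. For either version of the algorithm, the following hold with high probability.*

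1. *$\hat n=n|\nu|+o(n)$.*
2. *All but $o(n)$ of the poles in $\{\psi\ge2\gamma\}$ are found.*
3. *All but $o(n)$ of the eigenvalues of $\widehat A$ in $\{\psi\ge3\gamma\}$ are matched to a pole in this way.*
4. *If $\tau\ge\kappa U_{\max}+2\gamma$, then $\hat n=n$ and every pole is found.*

*The same conclusions hold for every stable model whose order $\hat n$ and Hankel matrix $H_{\rm r}$ satisfy*

$$\hat n\le\min\{n,\ n|\nu|+o(n)\},\qquad \|H-H_{\rm r}\|\le e^{-n\tau+o(n)} . \tag{4}$$

**Remark 2.** The error at a found pole is $T^{-1/2}e^{\kappa nU^\nu(\lambda_i)+o(n)}$. The amplification depends on $\nu$, the part of the pole distribution that the data resolve. It can be exponentially smaller than the amplification $e^{\kappa nU^\mu(\lambda_i)}$ that applies once all poles are resolved.

### 3.3. A matching lower bound

An *input policy* chooses $u_k$, possibly at random, from $y_0,\dots,y_k$ and the earlier inputs. We require $\mathbb E_\theta\sum_{k<T}\|u_k\|^2\le n^MT$ for all $\theta\in\mathcal X_n$. An *estimator* maps the data to a set $\widehat\Lambda$ of at most $n$ complex numbers. Both may depend on the cube $\mathcal X_n$.

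**Theorem 3.** *Let Assumptions 1 and 2 hold. Take $q=p$ without process noise and $q=m+p$ with process noise. For every $\gamma>0$, every input policy and every estimator,*

$$\max_{1\le i\le n}\ \mathbb P\Big(\operatorname{dist}(\lambda_i,\widehat\Lambda)\le e^{-n(\psi(\lambda_i)+\gamma)}\Big)\longrightarrow0 .$$

So $\psi$ is the optimal error exponent, and no pole in the core can be estimated to exponential accuracy. The estimator in Theorem 3 knows every parameter to within $\ell_n$. The algorithm of Theorem 2 reaches the same exponent without that knowledge.

**Corollary 1.** *Take $q$ as in Theorem 3 and use the corresponding version of the algorithm.*

1. *If $\tau>\kappa U_{\max}$, then with high probability $d_{\rm H}(\widehat A,A)=T^{-1/2}e^{\kappa nU_{\max}+o(n)}$. No estimator has a better exponent.*
2. *If $\tau<\kappa U_{\max}$, no estimator has exponentially small Hausdorff error. Without process noise, there is also, with high probability, a second minimal stable system of order $n$ whose data law is within $o(1)$ in total variation and whose spectrum is at Hausdorff distance at least $(1-\rho)/2$.*

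**Remark 3.** With process noise, the plain version finds all poles from $\log T\approx2U_{\max}(n/m+n/p)$ onward, and below that it returns fewer than $n$ poles. The augmented version needs only $\log T\approx 2U_{\max}(n/m+n/(m+p))$. The unobserved noise is therefore worth exactly $m$ additional inputs.

**Remark 4.** The plain version uses the data only through the bound (12) below. By [3, Theorem 1], Theorem 2 therefore also holds for $N$ independent trajectories of length $K+1$, with $N$ in place of $T$.

## 4. Examples

**Poles on a circle.** Let $\mu$ be uniform on $|z|=\rho$. Then $U_{\max}=\log(1/\rho)$ and $\nu$ is a multiple of $\mu$. Every pole lies in the core until $T^{-1/2}\approx\rho^{\kappa n}$, and beyond that point every pole is found.

This agrees with a parameter count. At the threshold, about $\kappa n$ of the matrices $Z_l$ are above the noise. They have $\kappa n\,mq=n(m+q)$ entries, which is the number of free parameters of $(A,B_{\rm e},C)$ up to similarity.

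**Poles filling a disk.** Let $\mu$ be uniform on $|z|\le\rho$. Then $U_{\max}=\frac12\log(e/\rho^2)$, so the threshold for finding all poles is

$$T=(e/\rho^2)^{\,n/m+n/q+o(n)} .$$

Below it, the core is the disk $|z|\le r$, where

$$\frac{\log T}{n/m+n/q}=\log\frac e{\rho^2}-\frac{r^2}{\rho^2}\log\frac e{r^2}.$$

The measure $\nu$ is the restriction of $\mu$ to $r\le|z|\le\rho$, and on that annulus

$$\psi(z)=\frac\kappa{\rho^2}\Big(\frac{|z|^2-r^2}2-r^2\log\frac{|z|}r\Big).$$

These formulas follow by integrating the radial form of (3).

Take $m=p=1$ and $\rho=0.9$. Without process noise, half of the poles are found at $T\approx e^{0.52n}$ and all of them at $T\approx e^{2.42n}$. With process noise, the augmented version finds all of them at $T\approx e^{1.82n}$.

## 5. Conclusion

For generic stable systems of large order, the obstacle problem (3) determines which poles can be learned and how accurately. The Ho-Kalman algorithm attains this limit, provided that output covariances are included when there is process noise. The results are exact at the exponential scale, for fixed $m$ and $p$ and for poles bounded away from the unit circle. We do not determine the subexponential factors, or whether the $o(n)$ exceptional poles in Theorem 2 actually occur.

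## Appendix

### A.1. Some lemmas

Write $U=U^\nu$ and $J=J(F)$. Put $\alpha=e^{nF/m}$ and $\beta=e^{nF/q}$, so that $\alpha\beta=e^{n\tau}$. Besides the two choices of $B_{\rm e}$ in Section 2.1, the lemmas cover $B_{\rm e}=[B\ \ PC^\top]$ in the setting with process noise. This third choice is used for Theorem 3.

Define $\bar\jmath$ by $\lambda_{\bar\jmath}=\overline{\lambda_j}$, and call $\{j,\bar\jmath\}$ a *block*. A fixed block-diagonal unitary matrix $V$, whose columns $j$ and $\bar\jmath$ are conjugate, diagonalizes $A$. Let $c_j$ be the columns of $CV$ and $b_j$ the rows of $V^*B_{\rm e}$. Then $H=OQ$, where $O$ has columns $o_j=(c_j;\lambda_jc_j;\lambda_j^2c_j;\dots)$ and $Q$ has rows $(b_j,\lambda_jb_j,\dots)$. Every statement about $(O,m,\alpha)$ has a *twin* about $(Q^\top,q,\beta)$.

We identify a square-summable row $f=(f_0,f_1,\dots)$, where $f_l\in\mathbb C^{1\times m}$, with the Hardy space function $f(z)=\sum_lf_lz^l$. Then $fo_j=f(\lambda_j)c_j$.

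For an index set $S$, put $\mu_S=\frac1n\sum_{j\in S}\delta_{\lambda_j}$ and $\Pi_S=\prod_{j\in S}\phi_{\lambda_j}$. Let $O_S$ consist of the columns indexed by $S$, and let $\operatorname{vol}(O_S)=\det(O_S^*O_S)^{1/2}$. We will use the expansion

$$\det(\mathbf I+\alpha^2O^*O)=\sum_S\alpha^{2|S|}\operatorname{vol}(O_S)^2. \tag{5}$$

Error terms are uniform in pole indices and in $\theta$ on the stated events. Equivalently, they hold along every sequence of such choices, so we may pass to subsequences when proving them.

**Lemma 1.**

(a) *The map $\nu'\mapsto U^{\nu'}$ is continuous from $\{0\le\nu'\le\mu\}$, with the weak topology, to $C(\overline{\mathbb D})$. If $\mu_S\to\nu'$, then uniformly in $z\in\overline{\mathbb D}$,*

$$\frac1n\sum_{j\in S:\ |z-\lambda_j|\ge n^{-M}/3}g(z,\lambda_j)\to U^{\nu'}(z).$$

*In particular, $n^{-2}\sum_{i\ne j\in S}g(\lambda_i,\lambda_j)\to\mathcal E(\nu')$.*

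(b) *The maximizer in (2) is unique and is characterized by (3). Moreover $J'(F)=2|\nu|$, and $\{\psi>\gamma\}$ is connected for $0\le\gamma<\tau$.*

(c) *There are unions of blocks $S^\star$, depending only on $n$, with $\mu_{S^\star}\to\nu$.*

*Proof.* (a) The assertions hold for the continuous kernel $\min(g,R)$. The inequality $g(z,a)>s$ forces $|z-a|<2e^{-s}$. The disk bound in Assumption 2 passes to $\mu$ for all radii. Hence $(g-R)^+$ contributes $O(e^{-R/M})$ to $U^{\nu'}$. It contributes $O(e^{-R/M}+n^{-1/M}\log n)$ to the discrete sum, whose terms are $O(\log n)$. Let $R\to\infty$.

(b) The Green kernel is strictly positive definite [17, Section II.5]. So the objective is continuous and strictly concave on a compact convex set. A measure $\nu$ is the maximizer exactly when $\int(F-U^\nu)\,d(\nu'-\nu)\le0$ for all admissible $\nu'$. This means that $\nu=\mu$ on $\{U^\nu<F\}$ and $\nu=0$ on $\{U^\nu>F\}$. On the latter open set, $U^\nu$ is harmonic with boundary value $F$, so the set is empty. This gives (3). Conversely, if $\psi$ solves (3), then $\Delta\psi/(2\pi\kappa)$ satisfies the optimality conditions.

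By uniqueness and compactness, the maximizer $\nu_F$ is continuous in $F$. The inequalities $2\eta|\nu_F|\le J(F+\eta)-J(F)\le2\eta|\nu_{F+\eta}|$ give the derivative.

Since $\psi$ is subharmonic, every component of $\{\psi>\gamma\}$ reaches the unit circle. The set contains an annulus adjacent to the circle, so it is connected.

(c) The density $d\nu/d\mu$ takes values in $[0,1]$ and is invariant under conjugation. Approximate it in $L^1(\mu)$ by continuous functions $\varphi$ with the same properties. Keep each block independently with probability $\varphi(\lambda_j)$, evaluated at the center of $\mathcal X_n$. The law of large numbers and a diagonal argument give $S^\star$. ∎

The next lemma is the classical Blaschke–Potapov construction.

**Lemma 2.** *Let $A'$ be a stable matrix, let $C'$ have $m$ rows, and let $O'$ be their infinite observability matrix. There is a rational $m\times m$ function $\Theta$, holomorphic on $\overline{\mathbb D}$ and unitary on $\partial\mathbb D$, such that $(f\Theta)O'=0$ for every $f$. Its determinant is the product of $\phi_\lambda$ over the eigenvalues $\lambda$ of $A'$, counted with multiplicity.*

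*Proof.* We may take $A'$ upper triangular. Put $\Theta[C']=\sum_l\Theta_lC'A'^l$, where $\Theta_l$ are the Taylor coefficients of $\Theta$. Then $(\Theta'\Theta)[C']=\Theta'[\Theta[C']]$.

Start with $\Theta=\mathbf I$. Suppose that the first $j-1$ columns of $\Theta[C']$ vanish and that its $j$th column is a multiple of a unit vector $v$. Multiplying $\Theta$ on the left by $\mathbf I+(\phi_{A'_{jj}}-1)vv^*$ makes the first $j$ columns vanish. After the last step $\Theta[C']=0$, which gives $(f\Theta)O'=0$. ∎

Write $\Theta_S$ for the function associated with $O_S$. The rows $v^*\Theta_S$, with $\|v\|=1$, have norm one and annihilate $O_S$. Also $\det\Theta_S=\Pi_S$. Therefore

$$\operatorname{dist}(o_j,\operatorname{span}O_S)\ge\|\Theta_S(\lambda_j)c_j\|,\qquad \|\Theta_S(z)\|\ge|\Pi_S(z)|^{1/m}. \tag{6}$$

For nonnegative measures with $\nu_1+\dots+\nu_m\le\mu$, define

$$\Phi(\nu_1,\dots,\nu_m)=\sum_{a=1}^m\Big(\frac{2F}m|\nu_a|-\mathcal E(\nu_a)\Big).$$

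By strict convexity of $\mathcal E$, we have $\Phi\le J/m$, with equality exactly when every $\nu_a=\nu/m$.

**Lemma 3.** *Let $\eta\ge0$ and $z_n\to z_*\in\mathbb D$. Obtain $O'$ from $O$ by multiplying the first coordinate of each $c_j$ by $\phi_{z_n}(\lambda_j)^{\lceil\eta n\rceil}$. For any index sets $S=S_n$, there are a subsequence and measures $\nu_a$ such that $\mu_S\to\sum_a\nu_a$ and*

$$\limsup\ n^{-2}\log\big(\alpha^{2|S|}\operatorname{vol}(O'_S)^2\big)\le\Phi(\nu_1,\dots,\nu_m)-2\eta U^{\nu_1}(z_*).$$

*Only the bound $\|c_j\|\le n^{O(1)}$ on the vectors $c_j$ is needed.*

*Proof.* Expand each $c_j$ in coordinates inside the exterior product of the columns. This gives at most $m^n$ terms, indexed by partitions $S=S_1\cup\dots\cup S_m$. Columns belonging to different coordinates are orthogonal. By Cauchy's determinant formula,

$$\det\Big(\frac1{1-\bar\lambda_i\lambda_j}\Big)_{i,j\in S_a}=\prod_{j\in S_a}\frac1{1-|\lambda_j|^2}\ \exp\Big(-\sum_{i\ne j\in S_a}g(\lambda_i,\lambda_j)\Big).$$

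Hence, for some partition,

$$\log\operatorname{vol}(O'_S)^2\le-\sum_a\sum_{i\ne j\in S_a}g(\lambda_i,\lambda_j)-2\eta n\sum_{j\in S_1}g(z_n,\lambda_j)+O(n\log n).$$

Pass to a subsequence on which $\mu_{S_a}\to\nu_a$, and apply Lemma 1(a). ∎

**Lemma 4.** *If $0\preceq X'\preceq X$ and $Y\succeq0$, then*

$$\det(\mathbf I+X')\le\det(\mathbf I+X'Y)\,\frac{\det(\mathbf I+X)\det(\mathbf I+Y)}{\det(\mathbf I+XY)} .$$

*In particular, $\det(\mathbf I+XY)\le\det(\mathbf I+X)\det(\mathbf I+Y)$.*

*Proof.* By continuity assume $X'\succ0$. The function

$$\Gamma(X)=\frac{\det(\mathbf I+X(\mathbf I+Y))}{\det(\mathbf I+XY)}=\det\big(\mathbf I+(X^{-1}+Y)^{-1}\big)$$

is increasing in $X$. Thus

$$\det(\mathbf I+X')\le\det(\mathbf I+X'(\mathbf I+Y))\le\Gamma(X)\det(\mathbf I+X'Y).$$

The numerator of $\Gamma(X)$ equals $\det((\mathbf I+Y)^{-1}+X)\det(\mathbf I+Y)$, which is at most $\det(\mathbf I+X)\det(\mathbf I+Y)$. The last assertion is the case $X'=0$. ∎

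The next lemma collects the properties of a generic system that we need.

**Lemma 5.** *On an event $\mathcal A_n$ of probability $1-o(1)$, we have $\|c_j\|\ge n^{-O(1)}$ for all $j$, and the following hold.*

(a) *Up to errors $o(n^2)$,*

$$\log\det(\mathbf I+\alpha^2O^*O)=\frac{n^2J}m,\quad \log\det(\mathbf I+\beta^2QQ^*)=\frac{n^2J}q,\quad \log\det(\mathbf I+\alpha^2\beta^2HH^*)=n^2\kappa J .$$

(b) *For each $i$ there is an $f$ such that*

$$\|f\|\le1,\qquad |fo_j|\le1/\alpha\ \ (j\ne i),\qquad |fo_i|\ge e^{-nU(\lambda_i)/m-o(n)} .$$

*The twin statement also holds.*

*Proof.* *Independent blocks.* Given the poles, the column blocks of $C$ are independent, with norms and densities at most $n^{O(1)}$. We need the same property for $B_{\rm e}$, given $A$ and $C$. For $B_{\rm e}=B$ it is immediate.

For the other two choices, let $L$ be the union of either the first $m$ blocks or the last $m$ blocks. Choose a set $L_0\subset L$ of $m$ indices. With high probability $|\det C_{L_0}|\ge n^{-O(1)}$. Condition on all parameters except the rows of $B$ outside $L$ and the entries $P_{jl}=P_{lj}$ with $j\notin L$, $l\in L_0$.

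For $j\notin L$, row $j$ of $PC^\top$ is then a fixed vector plus $P_{j,L_0}C_{L_0}^\top$. Each block of $A$ has determinant of modulus at least $n^{-2M}$. So the row blocks of $B_{\rm e}$ outside $L$ are conditionally independent, with norms and densities at most $n^{O(1)}$. Below we use randomness only outside $L$, so the arguments for $O$ also prove their twins.

*Small values.* Let $x$ be a real random vector of bounded dimension, with norm at most $R=n^{O(1)}$ and density at most $n^{O(1)}$. Fix a real-linear map $\mathcal L$ and a vector-valued polynomial $\pi$ of degree at most two. With probability at least $1-n^{-3}$,

$$\|\mathcal Lx\|\ge n^{-O(1)}\|\mathcal L\|,\qquad \|\pi(x)\|\ge n^{-O(1)}\|\pi(0)\| . \tag{7}$$

The first inequality follows from the volume of a slab, and it gives the bound on $\|c_j\|$. For the second, apply a linear functional that norms $\pi(0)$ and use polar coordinates. On each ray the normalized polynomial is $(1-r/r_1)(1-r/r_2)$, with roots possibly complex or infinite. For $\delta\le1/4$, its modulus is at most $\delta$ on a subset of $[0,R]$ of length at most $8R\sqrt\delta$. We apply (7) only $O(n)$ times, so a union bound suffices.

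*Part (a).* The three upper bounds follow from (5), Lemma 3 with $\eta=0$, and Lemma 4. They hold for every $\theta$ and every $F>0$.

For the lower bounds, take $S=S^\star\setminus L$ and order it block by block. For $j\in S$, let $S'$ be the union of the earlier blocks. Test $o_j$ against rows $v^*\Theta_{S'}$, multiplied by $\phi_{\lambda_{\bar\jmath}}$ if $\bar\jmath\ne j$. By (6) and (7), the distance from $o_j$ to the span of the preceding columns is at least

$$n^{-O(1)}\|\Theta_{S'}(\lambda_j)c_j\|\ge n^{-O(1)}|\Pi_{S'}(\lambda_j)|^{1/m}.$$

Multiplying these distances and using Lemma 1(a) gives

$$\log\operatorname{vol}(O_S)^2\ge-n^2\mathcal E(\nu)/m-o(n^2). \tag{8}$$

With (5), this and its twin prove the first two formulas.

Let $H^\circ$ be $H$ with the modes in $L$ removed. By the Cauchy–Binet formula, the exterior power $\bigwedge^{|S|}H^\circ$ has degree at most two in each row block of $B_{\rm e}$. If the blocks outside $S$ are set to zero, its norm is $\operatorname{vol}(O_S)\operatorname{vol}((Q^\top)_S)$. Restore these blocks one at a time and apply (7) at each step. The norm drops by a factor of at most $n^{O(n)}$.

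The determinant $\det(\mathbf I+\alpha^2\beta^2H^\circ H^{\circ*})$ is at least $(\alpha\beta)^{2|S|}$ times the square of that norm. So (8) and its twin give the third formula for $H^\circ$. The difference $H-H^\circ$ has bounded rank. By interlacing of singular values, the two log-determinants differ by $O(n)$.

*Part (b).* Choose $L$ with $i\notin L$, and put $L'=L\cup\{i,\bar\imath\}$. Let $S_i$ maximize $\alpha^{|S|}\operatorname{vol}(O_S)$ over sets disjoint from $L'$. Maximality and (6) give $\|\Theta_{S_i}(\lambda_j)c_j\|\le1/\alpha$ for $j\notin L'$.

Deleting the columns in $L'$ changes the logarithm of (5) by $O(n)$. So part (a) and Lemma 3 force $\mu_{S_i}\to\nu$. The function $\Theta_{S_i}$ does not depend on the block of $i$. By (7), (6) and Lemma 1(a),

$$\|\Theta_{S_i}(\lambda_i)c_i\|\ge n^{-O(1)}|\Pi_{S_i}(\lambda_i)|^{1/m}=e^{-nU(\lambda_i)/m+o(n)} .$$

Take $f=\Pi_{L'\setminus\{i\}}\,v^*\Theta_{S_i}$, where $v$ is the unit vector along $\Theta_{S_i}(\lambda_i)c_i$. ∎

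The last lemma drives both the upper and the lower bound. It says that a vector function that is small in one generic direction at each pole is small in all directions throughout the disk.

**Lemma 6.** *On $\mathcal A_n$, the following statements and their twins hold.*

(a) *Uniformly in $f$, and locally uniformly in $z\in\mathbb D$,*

$$\|f(z)\|\le\big(\|f\|^2+\alpha^2\|fO\|^2\big)^{1/2}\,e^{-nU(z)/m+o(n)} .$$

(b) *For each $i$ there is an $\omega\in\mathbb C^n$ with $\omega_i=1$, with $\omega_{\bar\imath}=0$ if $\bar\imath\ne i$, and with*

$$\|\omega\|+\alpha\|O\omega\|\le e^{n(F-U(\lambda_i))/m+o(n)} .$$

*Proof.* (a) Suppose that $\|f\|^2+\alpha^2\|fO\|^2=1$, that $z_n\to z_*\in\mathbb D$, and that $\frac1n\log\|f(z_n)\|\to\Lambda>-\infty$. We must show that $\Lambda\le-U(z_*)/m$. Rotate $\mathbb C^m$ so that the first component $f^{(1)}$ satisfies $|f^{(1)}(z_n)|=\|f(z_n)\|$. This leaves $O^*O$ unchanged.

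Let $O_s$ be $O$ with the first coordinate of each $c_j$ multiplied by $\phi_{z_n}(\lambda_j)^s$. Let $k$ be the unit row $k(z)=\sqrt{1-|z_n|^2}\,(1-\bar z_nz)^{-1}\mathbf e_1^\top$. The identity

$$\frac{1-\overline{\phi_{z_n}(a)}\phi_{z_n}(b)}{1-\bar ab}=\frac{1-|z_n|^2}{(1-z_n\bar a)(1-\bar z_nb)}$$

gives $O_s^*O_s=O_{s+1}^*O_{s+1}+(kO_s)^*(kO_s)$. By the determinant lemma and the Woodbury identity,

$$\frac{\det(\mathbf I+\alpha^2O_{s+1}^*O_{s+1})}{\det(\mathbf I+\alpha^2O_s^*O_s)}=k(\mathbf I+\alpha^2O_sO_s^*)^{-1}k^*=\sup_{\tilde f}\frac{(1-|z_n|^2)\,|\tilde f^{(1)}(z_n)|^2}{\|\tilde f\|^2+\alpha^2\|\tilde fO_s\|^2}.$$

Choose $\tilde f=(f^{(1)},\phi_{z_n}^sf^{(2)},\dots,\phi_{z_n}^sf^{(m)})$. The $j$th entry of $\tilde fO_s$ is $\phi_{z_n}(\lambda_j)^sfo_j$, so the denominator is at most one. Each ratio is therefore at least $(1-|z_n|^2)\|f(z_n)\|^2$.

Fix $\eta>0$ and multiply the ratios for $0\le s<\lceil\eta n\rceil$. By Lemma 5(a), (5) and Lemma 3, there are measures $\nu_a^\eta$ with

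$$J/m+2\eta\Lambda\le\Phi(\nu_1^\eta,\dots,\nu_m^\eta)-2\eta U^{\nu_1^\eta}(z_*). \tag{9}$$

Since $\Phi\le J/m$, this gives $\Lambda\le-U^{\nu_1^\eta}(z_*)$. It also shows that $\Phi(\nu_1^\eta,\dots,\nu_m^\eta)\to J/m$ as $\eta\to0$, and hence $\nu_1^\eta\to\nu/m$. Lemma 1(a) now gives $\Lambda\le-U(z_*)/m$.

(b) Let $O_-$ be $O$ without the columns $i$ and $\bar\imath$. Then

$$\min_a\big\{\|o_i-O_-a\|^2+\alpha^{-2}\|a\|^2\big\}=o_i^*(\mathbf I+\alpha^2O_-O_-^*)^{-1}o_i=\sup_f\frac{|f(\lambda_i)c_i|^2}{\|f\|^2+\alpha^2\|fO_-\|^2}. \tag{10}$$

Apply part (a) to $\Pi_{\{i,\bar\imath\}}f$ on the circle $|z-\lambda_i|=n^{-M}/2$, where $|\Pi_{\{i,\bar\imath\}}|\ge n^{-O(1)}$. By the maximum principle for $f$, the quantity (10) is at most $e^{-2nU(\lambda_i)/m+o(n)}$. Take $\omega=\mathbf e_i-a$ for the minimizing $a$, and recall that $U\le F$. ∎

### A.2. The proof of Theorem 1

Write $\sigma_j(H)=e^{-n\kappa F_j}$ and $D_n(F')=\frac2n\sum_{j\le n}(F'-F_j)^+$. Then

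$$n^{-2}\log\det(\mathbf I+e^{2n\kappa F'}HH^*)=\kappa D_n(F')+o(1).$$

The upper bounds in the proof of Lemma 5 give $D_n(F')\le J(F')+o(1)$ for every $F'>0$. On $\mathcal A_n$ we also have $D_n(F)\to J(F)$.

Let $N_n$ be the number of singular values that are at least $\varepsilon_n$. The function $D_n$ is convex and 2-Lipschitz, and $2N_n/n$ is a subgradient at a point $F+o(1)$. Hence

$$2\eta N_n/n\le J(F+\eta)-J(F)+o(1)$$

for small $\eta$ of either sign. By Lemma 1(b), $N_n/n\to|\nu|$.

For $F<U_{\max}$ we have $|\nu_F|<1$, so $\sigma_n(H)\le e^{-n\kappa F}$ with high probability. For $F>U_{\max}$, stack the $n$ rows from Lemma 5(b) and multiply by $O$. The diagonal entries of the product have modulus at least $e^{-nU_{\max}/m-o(n)}$, and all other entries are exponentially smaller. Together with the twin, this gives

$$\sigma_n(O)\ge e^{-nU_{\max}/m-o(n)},\qquad \sigma_n(Q)\ge e^{-nU_{\max}/q-o(n)} . \tag{11}$$

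Since $\sigma_n(H)\ge\sigma_n(O)\sigma_n(Q)$, the second formula follows. ∎

### A.3. The proof of Theorem 2

We use two published results.

- **Balanced truncation** [18, 19]. Truncate a balanced realization of a stable discrete-time system to its first $k$ states, where $\sigma_k>\sigma_{k+1}$. The result is stable. Its $H_\infty$ error, and hence its Hankel norm error, is at most $2\sum_{j>k}\sigma_j$.
- **Compactness of subharmonic functions** [20, Theorem 4.1.9]. Let $s_n$ be subharmonic and locally uniformly bounded above on a connected open set. Either $s_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $s$. Along that subsequence, $\limsup\max_Es_n\le\max_Es$ for every compact set $E$.

**Step 1: the algorithm satisfies (4).** Write $y_k=G\bar u_k+e_k$, where $G=[CB\ \cdots\ CA^{K-1}B]$. Then $e_k$ is independent of $\bar u_k$. The process $(\bar u_k,e_k)$ is Gaussian, and the norms of its covariances sum over all lags to at most $n^{O(1)}$.

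By Isserlis' formula, the entries of the time averages of $\bar u_k\bar u_k^\top$, $e_k\bar u_k^\top$ and $e_{k+l}e_k^\top$, for $0\le l\le K$, have variance $n^{O(1)}/T$. Up to errors $n^{O(1)}(T^{-1}+\rho^K)$, their means are $\sigma_u^2\mathbf I$, $0$ and $CA^lPC^\top+\sigma_v^2\delta_{l0}\mathbf I$.

Chebyshev's inequality gives $\|\widehat G-G\|\le n^{O(1)}T^{-1/2}$ with high probability. By Cauchy–Schwarz, replacing $e_k$ by $\hat e_k$ changes the empirical covariances by at most the same order. Therefore

$$\sum_{l\ge0}\|\widehat Z_l-Z_l\|\le n^{O(1)}T^{-1/2}\le\varepsilon_T/2 . \tag{12}$$

The left side bounds the norm of the Hankel matrix of the errors. Hence $\hat n\le\#\{j:\sigma_j(H)\ge\varepsilon_T/2\}$, and Theorem 1 gives the first half of (4).

The algorithm returns a balanced truncation of the finite impulse response $(\widehat Z_l)$. So $\widehat A$ is stable and $\|H-H_{\rm r}\|\le(2Km+1)\varepsilon_T$. This is the second half of (4).

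The rest of the proof is deterministic and uses only (4) and $\mathcal A_n$.

**Step 2: an inner function that is small at all true poles.** Let $\widehat\Theta$ be the function from Lemma 2 for $(\widehat A,\widehat C)$. Let $O'$ be $O$ with each $c_j$ replaced by $\widehat\Theta(\lambda_j)c_j$. Then $fO'=(f\widehat\Theta)O$ and $\|f\widehat\Theta\|=\|f\|$. So $O'$ is a contraction applied to $O$, and this contraction annihilates $H_{\rm r}$. It follows that

$$O'^*O'\preceq O^*O,\qquad \|O'Q\|\le\|H-H_{\rm r}\|\le e^{o(n)}/(\alpha\beta).$$

Apply Lemma 4 with $X=\alpha^2O^*O$, $X'=\alpha^2O'^*O'$ and $Y=\beta^2QQ^*$. The quotient in that lemma is $e^{o(n^2)}$ by Lemma 5(a), and $\det(\mathbf I+X'Y)=e^{o(n^2)}$. Thus $\det(\mathbf I+X')\le e^{\delta_nn^2}$ for some $\delta_n\to0$.

Select $s=\lceil n\sqrt{\delta_n}\rceil$ columns of $O'$ greedily, each as far as possible from the span of the earlier ones. Call their index set $S_0$. The successive distances satisfy $d_1\ge\dots\ge d_s$, and (5) gives $(\alpha d_s)^{2s}\le e^{\delta_nn^2}$. So every column of $O'$ is within $e^{o(n)}/\alpha$ of the span of $O'_{S_0}$.

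Put $\Theta=\Pi_{S_0}\widehat\Theta$. Testing the columns of $O'$ against the unit rows $\Pi_{S_0}v^*$ gives

$$\|\Theta(\lambda_j)c_j\|\le e^{o(n)}/\alpha\quad\text{for all }j. \tag{13}$$

By Lemma 6(a), applied to the rows of $\Theta$,

$$\|\Theta(z)\|\le e^{-nU(z)/m+o(n)}\quad\text{locally uniformly in }\mathbb D. \tag{14}$$

**Step 3: reduction to a scalar function.** Let $C'$ have columns $\Theta(\lambda_j)c_j$. The rows of $\Theta$ have norm one and annihilate $H_{\rm r}$, so $\|C'Q\|\le e^{-n\tau+o(n)}$.

By the twin of Lemma 5(b), there is a column $f$ with $\|f\|\le1$, with $|(Qf)_j|\le1/\beta$ for $j\ne i$, and with $|(Qf)_i|\ge e^{-nU(\lambda_i)/q-o(n)}$. Expand $C'Qf$ and bound the terms $j\ne i$ by (13). This gives

$$\|\Theta(\lambda_i)c_i\|\le e^{-n\tau+nU(\lambda_i)/q+o(n)} .$$

Let $\Pi=\det\Theta$. It is a Blaschke product of degree $d=\hat n+m|S_0|\le n|\nu|+o(n)$. Its zeros are the eigenvalues of $\widehat A$ and $m$ copies of each pole indexed by $S_0$. We have

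$$|\Pi(\lambda_i)|\le\|\Theta(\lambda_i)\|^{m-1}\,\|\Theta(\lambda_i)c_i\|/\|c_i\| .$$

With (14) and $\psi=\tau-\kappa U$, we obtain

$$|\Pi(z)|\le e^{-nU(z)+o(n)},\qquad |\Pi(\lambda_i)|\le e^{-nU(\lambda_i)-n\psi(\lambda_i)+o(n)} . \tag{15}$$

**Step 4: the first bound in (15) is sharp outside the core.** Fix $\rho<r_0<r_1<r_2<1$ such that $\psi>3\gamma$ for $|z|\ge r_0$. Put

$$\Omega=\{\psi>\gamma\}\cap\{|z|<r_2\}.$$

This open set is connected, by Lemma 1(b) and radial retraction of paths.

Average the logarithm of the first bound in (15) over $|z|=r_0$. The mean of $\log|\phi_\zeta|$ is $\log\max(r_0,|\zeta|)$, and the mean of $U$ is $|\nu|\log(1/r_0)$. Hence

$$0\le\sum_{\Pi(\zeta)=0}\log^+\frac{|\zeta|}{r_0}\le(d-n|\nu|)\log\frac1{r_0}+o(n)\le o(n). \tag{16}$$

Thus $d=n|\nu|+o(n)$, which proves assertion 1. Also, only $o(n)$ zeros of $\Pi$ have modulus at least $r_1$.

Let $S$ consist of $S^\star$ and the indices of all poles in $\overline\Omega$. Since $\mu-\nu$ vanishes on the compact set $\overline\Omega$, we still have $\mu_S\to\nu$. Define $h=\Pi/\Pi_S$. By (16), the mean of $\log|h|$ over $|z|=r_0$ is $o(n)$.

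By (15) and Lemma 1(a), $|h|\le e^{o(n)}$ at those points of $\Omega$ whose distance from every pole is at least $n^{-M}/3$. Lemma 1(a) also gives $|\Pi_S'(\lambda_j)|=e^{-nU(\lambda_j)+o(n)}$ for $j\in S$. So the residues $R_j$ of $h$ satisfy

$$|R_j|\le e^{-n\psi(\lambda_j)+o(n)} . \tag{17}$$

The function

$$h_0(z)=h(z)-\sum_{\lambda_j\in\Omega}\frac{R_j}{z-\lambda_j}$$

is holomorphic on $\Omega$. Outside the disks of radius $n^{-M}/3$ about the poles, it differs from $h$ by at most $e^{-\gamma n+o(n)}$. By the maximum principle on those disks, $|h_0|\le e^{o(n)}$ on compact subsets of $\Omega$. Its maximum on $|z|=r_0$ is at least $e^{-o(n)}$.

Apply the compactness theorem to $\frac1n\log|h_0|$. Every subsequential limit is subharmonic, is at most zero, and attains zero on the circle $|z|=r_0$, which lies in $\Omega$. By the maximum principle it vanishes identically. Therefore

$$\tfrac1n\log|h_0|\to0\quad\text{in }L^1_{\rm loc}(\Omega). \tag{18}$$

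It follows that $\frac1n\log|\Pi|\to-U$ in measure on compact subsets of $\Omega$. By the compactness theorem, the convergence holds in $L^1_{\rm loc}(\Omega)$. Taking Laplacians gives

$$\frac1n\sum_{\Pi(\zeta)=0}\delta_\zeta\to\mu\quad\text{vaguely on }\Omega. \tag{19}$$

**Step 5: locating the zeros.** Let $E=\{\psi\ge2\gamma,\ |z|\le r_1\}$. Choose an open set $\Omega'\supset E$ with compact closure in $\Omega$. Taking Laplacians in (18) shows that $h_0$ has $o(n)$ zeros in $\Omega'$. Let $\pi$ be the monic polynomial with these zeros. The harmonic functions $\frac1n\log|h_0/\pi|$ tend to zero in $L^1(\Omega')$, and hence uniformly on $E$.

Discard the $o(n)$ poles that lie within $n^{-M}/3$ of a zero of $\pi$. By Lemma 1(a), each zero $\zeta$ of $\pi$ satisfies $\sum_i\log^+(1/|\lambda_i-\zeta|)=O(n)$, where the sum is over the remaining poles. Summing over the zeros gives $o(n^2)$. By Markov's inequality, all but $o(n)$ poles in $E$ satisfy

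$$|h_0(\lambda_i)|\ge e^{-\gamma n/2},\qquad i\notin S_0 . \tag{20}$$

Fix such a pole and write $h=R_i/(z-\lambda_i)+h_i$. On $|z-\lambda_i|\le n^{-M}/3$ we have $|h_i-h_0|\le e^{-\gamma n+o(n)}$. So $|h_i(\lambda_i)|\ge\frac12e^{-\gamma n/2}$, and Cauchy's estimate gives $|h_i'|\le e^{o(n)}$ on the disk of half that radius.

Let $\delta=e^{-n(\psi(\lambda_i)-\gamma)}\le e^{-\gamma n}$. On the circle $|z-\lambda_i|=\delta$, the bound (17) gives

$$\big|(z-\lambda_i)h(z)-(z-\lambda_i)h_i(\lambda_i)\big|\le|R_i|+\delta^2e^{o(n)}\le\delta e^{-\gamma n+o(n)}<\delta\,|h_i(\lambda_i)| .$$

By Rouché's theorem, $(z-\lambda_i)h$ has exactly one zero inside this circle, and so does $\Pi$. Since $i\notin S_0$, that zero is an eigenvalue of $\widehat A$. This proves assertion 2.

For assertion 3, test (19) against a continuous function with values in $[0,1]$. Choose it to have compact support in $\{\psi>2\gamma,\ |z|<r_2\}$ and to equal one on $\{\psi\ge3\gamma,\ |z|\le r_1\}$. The matched eigenvalues already account for the whole limit, so only $o(n)$ unmatched ones lie in the latter set. By (16), only $o(n)$ eigenvalues have modulus above $r_1$.

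**Step 6: full recovery.** Suppose that $\tau\ge\kappa U_{\max}+2\gamma$, so that $\psi\ge2\gamma$ everywhere. By (11),

$$\|O'\|\le\|O'Q\|/\sigma_n(Q)\le1/\alpha$$

for large $n$. So (13)–(15) hold with $S_0=\emptyset$.

Take $S=\{1,\dots,n\}$. Then $h_0$ is holomorphic on $\overline{\mathbb D}$, and $h_0-h=o(1)$ on the unit circle. There $h$ has modulus one and winding number $\hat n-n\le0$. By the argument principle, $\hat n=n$ and $h_0$ has no zeros. Hence $|h_0|=1+o(1)$ on $\overline{\mathbb D}$, and (20) holds for every pole. The Rouché argument of Step 5 gives assertion 4. ∎

### A.4. The proof of Theorem 3

We first find a direction in parameter space that moves $\lambda_i$ while hardly changing the law of the data. We then integrate by parts as in the van Trees inequality [21].

Take $B_{\rm e}=B$ without process noise and $B_{\rm e}=[B\ \ PC^\top]$ with process noise, and put $Z_l=CA^lB_{\rm e}$. A dot denotes the derivative in a direction $\xi$ of parameter space. Define a positive definite matrix $N(\theta)$ by

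$$\xi^\top N(\theta)\xi=\|\xi\|^2+T\sum_{l<K}\|\dot Z_l\|_{\rm F}^2 .$$

Its size is $D=O(n^2)$, and its entries are polynomials in $\theta$ of degree $O(K)$. Let $\theta_s=\operatorname{Re}\lambda_i$.

**Step 1: a poorly determined direction.** On $\mathcal A_n$, take $\omega$ from Lemma 6(b) and $\omega'$ from its twin. Consider the real perturbation

$$A_1=\operatorname{Re}\big(V\omega\,\omega'^\top V^*\big)$$

of $A$, with $B$, $C$ and $P$ held fixed. The resulting $\dot Z_l$ is the real part of a convolution of the sequences $O\omega$ and $\omega'^\top Q$. By Cauchy–Schwarz, $\|\dot Z_l\|_{\rm F}\le\|O\omega\|\,\|\omega'^\top Q\|$.

We now return to modal form. Split $V^*A_1V$ into its diagonal and off-diagonal parts. Dividing the off-diagonal entries by the differences of the poles gives

$$A_1=A_0+\Xi A-A\Xi .$$

Here $A_0$ is real and in modal form, $\Xi$ is real, and both have norm at most $n^{O(1)}\|\omega\|\|\omega'\|$.

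The direction $(\Xi A-A\Xi,\ \Xi B,\ -C\Xi,\ \Xi P+P\Xi^\top)$ is a change of state basis, so it leaves every $Z_l$ unchanged. Subtracting it gives the direction

$$\xi^0=(A_0,\ -\Xi B,\ C\Xi,\ -\Xi P-P\Xi^\top)$$

in parameter space, with the same $\dot Z_l$.

The conditions on $\omega$ and $\omega'$ at the indices $i$ and $\bar\imath$ give $\xi_s^0=1$ for a real pole and $\xi^0_s=1/2$ for a complex pole. By Lemma 6(b), $\xi^{0\top}N\xi^0\le e^{2n\psi(\lambda_i)+o(n)}$. Therefore

$$(N^{-1})_{ss}=\max_{\xi\ne0}\frac{\xi_s^2}{\xi^\top N\xi}\ge e^{-2n\psi(\lambda_i)-o(n)}\quad\text{on }\mathcal A_n. \tag{21}$$

**Step 2: the score.** Stack the data as $y=\mathcal Gu+e$, where $\mathcal G$ is the strictly causal convolution matrix. The noise $e$ is Gaussian, with covariance $\Sigma_e\succeq\sigma_v^2\mathbf I$. For $k\ge l$, its blocks are

$$(\Sigma_e)_{kl}=CA^{k-l}PC^\top-CA^kP(A^\top)^lC^\top+\sigma_v^2\delta_{kl}\mathbf I .$$

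The first term is a submatrix of $Z_{k-l}$, or zero without process noise. The derivative of the second term is at most $n^{O(1)}(k+l+1)\rho^{k+l}\|\xi\|$. Moreover, $\sum_{l\ge K}\|\dot Z_l\|_{\rm F}\le T^{-1/2}\|\xi\|$ for large $n$. Consequently,

$$T\|\dot{\mathcal G}\|^2+\|\dot\Sigma_e\|_{\rm F}^2\le n^{O(1)}\,\xi^\top N\xi .$$

The policy does not depend on $\theta$. So, with respect to a fixed measure, the data have density $p_\theta$ equal to the $\mathcal N(0,\Sigma_e)$ density evaluated at $y-\mathcal Gu$. The directional score is

$$\xi\cdot\nabla\log p_\theta=e^\top\Sigma_e^{-1}\dot{\mathcal G}u+\tfrac12\big(e^\top\Sigma_e^{-1}\dot\Sigma_e\Sigma_e^{-1}e-\operatorname{tr}\Sigma_e^{-1}\dot\Sigma_e\big).$$

Write $\Sigma_e=LL^\top$ with $L$ lower triangular. The $k$th block of $L^{-1}\dot{\mathcal G}u$ is determined before $y_k$ is observed, and the $k$th block of $L^{-1}e$ is a standard Gaussian innovation. So the first term is a sum of martingale differences, with second moment at most $\sigma_v^{-2}\|\dot{\mathcal G}\|^2n^MT$. The second term has second moment at most $\frac12\sigma_v^{-4}\|\dot\Sigma_e\|_{\rm F}^2$. Thus, for all $\theta\in\mathcal X_n$ and all $\xi$,

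$$\mathbb E_\theta\,|\xi\cdot\nabla\log p_\theta|\le n^{O(1)}(\xi^\top N\xi)^{1/2}. \tag{22}$$

**Step 3: integration by parts.** On the whole cube, define the smooth vector field

$$\xi(\theta)=\frac{N^{-1}\mathbf e_s}{\sqrt{(N^{-1})_{ss}}}.$$

It satisfies $\xi^\top N\xi=1$, $\|\xi\|\le1$ and $\xi_s=\sqrt{(N^{-1})_{ss}}$.

By Cramer's rule, each $\xi_l^2$ is a rational function of degree $O(DK)$. On any coordinate segment, $\xi_l$ is therefore either constant or takes each value in $[-1,1]$ at most $O(DK)$ times. Its total variation on the segment is $O(DK)$. Hence

$$\mathbb E|\operatorname{div}\xi|\le O(D^2K)/\ell_n=n^{O(1)} . \tag{23}$$

Let $\lambda_i^0$ be the $i$th pole at the center of the cube, and put $r=e^{-n(\psi(\lambda_i^0)+\gamma/2)}$. For fixed data, define

$$\chi(t)=\Big(1-\frac{\operatorname{dist}(t,\operatorname{Re}\widehat\Lambda)}{2r}\Big)^+,\qquad \chi_1(t)=\int_{-\infty}^t\chi\ \in[0,2nr].$$

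Then

$$\operatorname{div}\big(\chi_1(\theta_s)\,p_\theta\,\xi\big)=\chi(\theta_s)\,\xi_s\,p_\theta+\chi_1(\theta_s)\big(\xi\cdot\nabla p_\theta+p_\theta\operatorname{div}\xi\big).$$

Average over the cube, apply the divergence theorem, and integrate over the data. Each of the $2D$ faces contributes at most $2nr/\ell_n$. By (22) and (23),

$$\mathbb E\big[\chi(\theta_s)\,\xi_s\big]\le2nr\Big(\frac{2D}{\ell_n}+\mathbb E|\operatorname{div}\xi|+\mathbb E|\xi\cdot\nabla\log p_\theta|\Big)\le n^{O(1)}r .$$

We have $\psi(\lambda_i)=\psi(\lambda_i^0)+o(1)$ throughout the cube. So for large $n$, the event in Theorem 3 implies $\chi(\theta_s)\ge1/2$. By (21), its probability is at most

$$\mathbb P(\mathcal A_n^c)+r\,e^{n\psi(\lambda_i^0)+o(n)}=o(1)+e^{-\gamma n/2+o(n)},$$

uniformly in $i$. ∎

### A.5. The proof of Corollary 1

By the maximum principle, $U^\mu$ attains $U_{\max}$ on the support of $\mu$. If $\tau>\kappa U_{\max}$, it follows that $\min_i\psi(\lambda_i)\to\tau-\kappa U_{\max}$. Assertion 1 then follows from Theorem 2(4) and Theorem 3, with $\gamma$ arbitrarily small.

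If $\tau<\kappa U_{\max}$, then $\nu\ne\mu$, so $\psi$ vanishes at a point of the support of $\mu$. Theorem 3, applied to the poles approaching that point, excludes exponentially small Hausdorff error.

Now let $W=0$, and choose $\tau<\tau'<\kappa U_{\max}$. By Theorem 1, with high probability the balanced truncation of (1) at level $e^{-n\tau'}$ has order $k<n$. Its $H_\infty$ error is at most $2ne^{-n\tau'}$. Add $n-k$ new distinct poles in $[(1+\rho)/2,1)$ with sufficiently small rank-one residues.

The result is a minimal stable system of order $n$, with $H_\infty$ error at most $3ne^{-n\tau'}$. Its spectrum is at Hausdorff distance at least $(1-\rho)/2$ from that of $A$. The Kullback–Leibler divergence from the true data law to the new one is at most $n^{O(1)}Te^{-2n\tau'}\to0$. Pinsker's inequality completes the proof. ∎

## References

[1] B. L. Ho, R. E. Kalman, Effective construction of linear state-variable models from input/output functions, Regelungstechnik 14 (1966).

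[2] S. Oymak, N. Ozay, Revisiting Ho–Kalman-based system identification: robustness and finite-sample analysis, IEEE Trans. Automat. Control 67 (2022).

[3] Y. Zheng, N. Li, Non-asymptotic identification of linear dynamical systems using multiple trajectories, IEEE Control Syst. Lett. 5 (2021).

[4] T. Sarkar, A. Rakhlin, M. A. Dahleh, Finite time LTI system identification, J. Mach. Learn. Res. 22 (2021).

[5] A. Tsiamis, G. J. Pappas, Linear systems can be hard to learn, Proc. IEEE Conf. Decision and Control (2021).

[6] S. Sun, X. Wang, Finite sample analysis of system poles for Ho-Kalman algorithm, arXiv:2503.16331.

[7] S. Sun, J. Li, Y. Mo, Finite sample performance analysis of MIMO systems identification, arXiv:2310.11790.

[8] J. Mårtensson, H. Hjalmarsson, Variance-error quantification for identified poles and zeros, Automatica 45 (2009).

[9] L. Ying, Pole recovery from noisy data on imaginary axis, arXiv:2202.02670.

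[10] A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, SIAM J. Matrix Anal. Appl. 22 (2000).

[11] E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996).

[12] B. Beckermann, S. Güttel, R. Vandebril, On the convergence of rational Ritz values, SIAM J. Matrix Anal. Appl. 31 (2010).

[13] B. Beckermann, A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, Constr. Approx. 32 (2010).

[14] L. Baratchart, H. Stahl, M. Yattselev, N-th root optimal rational approximants to functions with polar singular set, arXiv:2405.16308.

[15] H. Akaike, Stochastic theory of minimal realization, IEEE Trans. Automat. Control 19 (1974).

[16] S. Y. Kung, A new identification and model reduction algorithm via singular value decomposition, Proc. 12th Asilomar Conf. Circuits, Systems and Computers (1978).

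[17] E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.

[18] L. Pernebo, L. M. Silverman, Model reduction via balanced state space representations, IEEE Trans. Automat. Control 27 (1982).

[19] D. Hinrichsen, A. J. Pritchard, An improved error estimate for reduced-order models of discrete-time systems, IEEE Trans. Automat. Control 35 (1990).

[20] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

[21] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).
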